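# Fundamental limits of convex inference over all measurement designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many linear measurements does a convex program need to infer a high dimensional signal perfectly? Mean field theory answers this question for random measurements. What happens when the measurement matrix and the regularizer are designed together? We prove an explicit lower bound on the measurement density for every i.i.d. signal. It holds for every matrix, every loss function, and every separable or permutation invariant convex regularizer. The bound is attained for a large class of signals, including sparse nonnegative signals with continuous amplitudes, binary signals, saturating signals and geometric counts. For this class the optimal density is the harmonic mean of $1-p_-$ and $1-p_+$, where $p_\pm$ are the probabilities of the two extreme signal values. Least squares on an interval, with colored Gaussian inputs, reaches this density and is stable to noise. In contrast, for symmetric signals with a light atom at the origin, we prove that white inputs are optimal among all designs to leading order.

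## I. Introduction

An experimenter who wishes to infer $P$ parameters from $N$ measurements makes two choices: which inputs to present, and which algorithm to run. When the measurement density $\alpha=N/P$ is finite, both choices affect how much data is needed.

Advani and Ganguli [1] optimized the second choice. For white Gaussian inputs, they used the replica method to bound the error of every convex loss and regularizer, extending the unregularized theory of [2]. They also asked which signals can be inferred perfectly at $\alpha<1$. Rigorous barriers for convex regularizers have since been proved for Gaussian designs [3] and for right rotationally invariant designs [4]. Each of these results concerns a random ensemble, so it leaves open whether a better experiment could remove the barrier.

Here we optimize over both choices. We obtain a limit on perfect convex inference that no matrix can evade, and we construct designs that reach it for a broad family of signals. Complete proofs are in the appendices.

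### A. Statistical inference framework

We observe $\mathbf y=\mathbf X\mathbf s^0+\boldsymbol\epsilon$. The components of $\mathbf s^0\in\mathbb R^P$ are i.i.d. with law $P_s$, which is not a point mass. The $N\times P$ matrix $\mathbf X$, with rows $\mathbf x^\mu$ and columns $\mathbf X_i$, is arbitrary but independent of $\mathbf s^0$. The estimate is

$$
\hat{\mathbf s}\in\arg\min_{\mathbf s}\Big[\sum_{\mu=1}^N\rho(y^\mu-\mathbf x^\mu\cdot\mathbf s)+R(\mathbf s)\Big]. \tag{1}
$$

The regularizer $R$ is proper, lower semicontinuous and convex. Both $\rho$ and $R$ may take the value $+\infty$. We consider two classes.

- A *separable* regularizer has the form $\sum_i\sigma_i(s_i)$. The $\sigma_i$ may differ and may depend on $\mathbf X$, but not on the signal or the measurement outcomes.
- A *symmetric* regularizer is invariant under permutations of the components. It may be chosen after seeing the data.

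The regularizers of [1] belong to both classes. The error is $q_s=\|\hat{\mathbf s}-\mathbf s^0\|^2/P$. If there are several minimizers we take the supremum of their errors. If there is none with finite objective value, we set $q_s=\infty$.

The *critical density* $\alpha_c(P_s)$ is the infimum of all $\alpha$ with the following property. There are matrices with $N\le\alpha P$ and separable regularizers such that, with probability tending to one, $\mathbf s^0$ is the unique minimizer of $R$ subject to $\mathbf X\mathbf s=\mathbf X\mathbf s^0$.

We ask three questions. (1) What lower bound on $\alpha_c$ holds for all designs? (2) Which designs attain it, and do they tolerate noise? (3) When are white inputs already close to optimal?

## II. Results

### A. Review of perfect inference with random and special designs

For white inputs, the threshold of a regularizer $\sum_i\sigma(s_i)$ is given by the mean field expression [5,6]

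$$
\min_{\lambda\ge0}\big\langle \operatorname{dist}\big(z,\lambda\,\partial\sigma(s^0)\big)^2\big\rangle, \tag{2}
$$

where $z$ is a standard Gaussian. For $\ell_1$ recovery of signals with a small fraction $f$ of nonzero components, it is asymptotic to $2f\ln(1/f)$. Unrestricted decoders need far less. For mixtures of discrete and absolutely continuous laws, their threshold is the weight of the continuous part [7], and message passing reaches it on spatially coupled designs [8].

Some results for arbitrary matrices follow from discrete geometry. Cover's counting theorem [9] gives the threshold $1/2$ for unbiased binary signals. Low frequency measurements are known to recover sparse nonnegative signals, through the neighborliness of cyclic polytopes [10]. McMullen's upper bound theorem [11] shows that these polytopes have the most faces. Wagner [12] extended that theorem, up to a constant factor, to levels in hyperplane arrangements.

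These last two theorems are the closest precedents for our work. They bound exact recovery by linear programming for nonnegative and for binary signals, with one hyperplane per component. We need many hyperplanes per component, with arbitrary probabilities between them. This is what allows us to treat general signal laws, general regularizers and small nonzero errors.

### B. A limit that no design can evade

For $|\tau|<1$ and $s\sim P_s$, define

$$
m(\tau)=\inf_{a\in\mathbb R}\big[(1+\tau)\Pr(s<a)+(1-\tau)\Pr(s>a)\big],
$$

$$
\alpha_\tau=\frac{1+\tau}{2}\big[m(\tau)+m(-\tau)\big],\qquad \alpha_*=\sup_{0<\tau<1}\alpha_\tau. \tag{3}
$$

**Theorem 1.** *For every $\alpha<\alpha_*$ there are $c>0$ and $P_0$, depending only on $\alpha$ and $P_s$, with the following property. Let $P\ge P_0$ and $N\le\alpha P$. For every matrix, every noise, every loss, and every separable or symmetric convex regularizer,*

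$$
\Pr(q_s<c)\le e^{-cP}.
$$

*In particular, $\alpha_c\ge\alpha_*$.*

The proof is in Appendices A and B. It assumes nothing about the conditioning or coherence of $\mathbf X$, or about the moments of $P_s$.

Letting $\tau\to0$ gives $\alpha_*\ge1-\max_aP_s(\{a\})$. Conversely, an atom of mass $p$ gives $\alpha_c\le1-2p^2/\pi$ (Appendix D). Therefore *perfect undersampled convex inference is possible if and only if the signal law has an atom.* Divergent Fisher information was proposed as a sufficient condition in [1], but it does not suffice. The uniform, exponential and Cantor laws all have $\alpha_c=1$.

### C. The limit arises from a cavity identity and a reversal symmetry

The mechanism can be seen informally for a binary signal with a fraction $f\le1/2$ of ones. Optimality in (1) requires a vector $\mathbf u\in\mathbb R^N$ with $\mathbf X_i\cdot\mathbf u\in\partial\sigma_i(s_i^0)$. Recoverable signals thus correspond to cells in an arrangement of $P$ hyperplanes.

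Place a linear energy on $\mathbb R^N$. The ground state of a bounded cell is pinned by $N$ hyperplanes. If we remove constraint $i$, the resulting cavity ground state is independent of $s_i^0$. Let $r$ be the average probability that it falls on the side labeled one. Constraint $i$ pins the ground state exactly when this side disagrees with $s_i^0$, so

$$
\alpha=f(1-r)+(1-f)r .
$$

Now cross all $N$ pinning hyperplanes. The old ground state is the highest point of the new cell, so this map between cells is injective. It sends words with a fraction $f$ of ones to words with a fraction $r$ of ones. An injective map cannot reduce entropy. Hence $r\ge f$, and $\alpha\ge2f(1-f)$.

Reversing a linear function is McMullen's idea [11]. Counting local minima in arrangements was developed by Clarkson [13] and Wagner [12]. Appendix A turns these ideas into a pair of exponential inequalities that hold for any signal law.

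### D. Optimal designs

Let $[s_-,s_+]$ be the smallest closed interval containing the support of $P_s$. Let $p_\pm=P_s(\{s_\pm\})$, with mass zero at an infinite endpoint, and put

$$
H=\frac{2(1-p_-)(1-p_+)}{2-p_--p_+}. \tag{4}
$$

**Theorem 2.** *Let $\alpha>H$ and $N=\lceil\alpha P\rceil$. There is a design with i.i.d. centered Gaussian rows and $\langle\|\mathbf x^\mu\|^2\rangle=1$ such that least squares over $[s_-,s_+]^P$ satisfies*

$$
q_s\le C\,\|\boldsymbol\epsilon\|^2/N\quad\text{for all }\boldsymbol\epsilon,
$$

*with probability at least $1-Ce^{-cP}$. The positive constants $c,C$ depend only on $\alpha$ and $p_\pm$. Moreover, if every atom $a\in(s_-,s_+)$ satisfies*

$$
\frac{\Pr(s<a)}{1-p_+}+\frac{\Pr(s>a)}{1-p_-}\ge1, \tag{5}
$$

*then $\alpha_c=\alpha_*=H$.*

The proof is in Appendix C. Under (5), the two theorems give a sharp phase transition. Above $H$, the error can be made proportional to the noise power. Below $H$, it stays bounded away from zero for every design, even without noise.

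#### 1. The harmonic mean law covers many signals

Condition (5) is vacuous when there are no interior atoms. It also holds for log-convex probabilities on consecutive integers. In that case the points $(\Pr(s<a),\Pr(s\le a))$ form a convex polygonal curve, and (5) says that this curve lies below its chord.

| Signal | $\alpha_c$ |
|---|---|
| Zero with probability $1-f$, otherwise positive and atomless | $2f/(1+f)$ |
| Binary, with probabilities $f$ and $1-f$ | $2f(1-f)$ |
| Geometric, $\Pr(s=j)=(1-f)f^j$ | $2f/(1+f)$ |
| Uniform on $L$ values | $1-1/L$ |
| Atomless signal clipped to an interval | Eq. (4) |

For the first row, white inputs with nonnegative $\ell_1$ recovery need $\alpha\approx0.265$ at $f=0.1$ and $\alpha\approx0.052$ at $f=0.01$. The optimal densities are $0.182$ and $0.020$.

Even without (5), the threshold of a sparse nonnegative signal is nearly determined. If $\Pr(s>0)=f<1/2$, then choosing $\tau=1-2f$ in (3) and applying Theorem 2 gives

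$$
2f(1-f)\le\alpha_c\le\frac{2f}{1+f}.
$$

The ratio of the two sides is $1-f^2$.

#### 2. Optimal design replaces the Gaussian mean field by a coin flip

Take the interval constraint together with a linear regularizer of arbitrary slope. Expression (2) becomes

$$
\min_{\lambda\in\mathbb R}\Big[(1-p_+)\langle(z-\lambda)_+^2\rangle+(1-p_-)\langle(\lambda-z)_+^2\rangle\Big].
$$

If $z=\pm1$ with equal probabilities, this minimum is exactly $H$. Thus, under (5), optimizing over all matrices preserves the form of the mean field equation and changes only its effective noise.

#### 3. Exchanging signal and noise gives a limit on robust regression

Without a regularizer, the residual in (1) minimizes $\sum_\mu\rho(\hat\epsilon_\mu)$ over $\boldsymbol\epsilon+\operatorname{range}\mathbf X$. For convex $\rho$ and $\mathbf X$ of full column rank, this is noiseless inference of the $N$ noise components from $N-P$ measurements. The optimal density for exact regression is therefore $1/(1-\alpha_c(P_\epsilon))$, where $P_\epsilon$ is the noise law. If a fraction $f$ of measurements carry positive, atomless errors and the rest are exact, it equals $(1+f)/(1-f)$.

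### E. White inputs are nearly optimal for a light interior atom

Suppose $P_s=p\,\delta_0+(1-p)\nu$, where $\nu$ is symmetric and atomless. Then (3) gives $\alpha_*=1-p^2$. In terms of the nonzero fraction $f=1-p$, every design needs $\alpha\ge f(2-f)$. For small $p$ we can find the sharp constant.

**Theorem 3.** *For these signals and $0<p<1/2$,*

$$
\frac2\pi\,p^2\;\le\;1-\alpha_c\;\le\;\frac2\pi\,\frac{p^2}{(1-2p)^2}.
$$

The proof is in Appendix D. The left inequality comes from white inputs and the $\ell_1$ regularizer. As $p\to0$, this pair therefore saves as many measurements, to leading order, as any matrix with any separable convex regularizer. The position of an atom matters greatly. A light atom at the edge of the support saves a fraction of about $p/2$ of the measurements, while one at the center saves about $2p^2/\pi$.

## III. Discussion

We have separated the cost of using white inputs from the cost of using a separable or symmetric convex regularizer. Take sparse nonnegative signals whose amplitudes have a density. The logarithm in the white input threshold can be removed by design. A factor of exactly $2/(1+f)$ above the information theoretic limit remains. For binary signals the information theoretic density is zero, while the convex density is $2f(1-f)$.

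Some restriction on the regularizer is necessary for such a result. For a finite alphabet, choose one input $\mathbf x$ for which $\mathbf x\cdot\mathbf s$ distinguishes all possible signals. Let $R$ be the convex envelope of $(\mathbf x\cdot\mathbf s)^2$ restricted to those signals. By the equality case of Jensen's inequality, this exponentially large program recovers every signal from one measurement.

Several questions remain. Theorem 3 shows that $\alpha_*$ is not always attained, and we have not determined $\alpha_c$ for general laws that violate (5). We have not optimized the noise constant in Theorem 2, which may be large near the transition. Finally, the smallest error over all designs at a fixed noise level is still unknown.

## Appendix A: The probability that a random word is realized

Fix $K\ge1$ and a polyhedron $\Omega\subset\mathbb R^n$ defined by $k$ weak linear inequalities. Let $h_{it}$, for $1\le i\le P$ and $1\le t\le K$, be affine functions. Assume that the differences $h_{it}-h_{i,t+1}$ are bounded below on $\Omega$ by a positive constant.

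We call $\{h_{it}=0\}$ *wall* $t$ of component $i$. A point $u\in\Omega$ places component $i$ in *slot* $a\in\{0,\dots,K\}$ if $h_{it}(u)>0$ for $t\le a$ and $h_{it}(u)<0$ for $t>a$. A word $\xi\in\{0,\dots,K\}^P$ is *realized* if some $u\in\Omega$ places every component $i$ in slot $\xi_i$.

**Proposition 4.** *Let the letters $\xi_i$ be i.i.d., let $0<\tau<1$, and compute $\alpha_\tau$ from their law. If $n\le\alpha_\tau P$, then*

$$
\Pr(\xi\text{ is realized})\le2^k(n+1)\exp\Big[-\frac{(\alpha_\tau P-n)^2}{4P}\Big].
$$

### 1. Two packing inequalities

Let $W$ be an affine subspace of dimension $d$, and take all gradients within $W$. Call the arrangement *simple* on $W$ if the walls through any point of $W$ have independent gradients. Assume that it is simple. Choose a linear energy $E$ whose gradient is not in the span of fewer than $d$ wall gradients.

A *vertex* is a point of $W\cap\Omega$ lying on $d$ walls. These walls belong to distinct components, and $\nabla E=\sum_i\mu_i\nabla h_{i,t_i}$ with unique nonzero multipliers. At a vertex, each component has one of three types:

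- it is *free*, in some slot $a$;
- it has type L at wall $t_i$, if $\mu_i>0$;
- it has type R at wall $t_i$, if $\mu_i<0$.

Give these types nonnegative weights $w_a$, $\ell_t$ and $r_t$, respectively. The weight of a vertex is the product of the weights of its $P$ components.

**Lemma 5.** *The total weight of all vertices is at most one under either of the conditions*

$$
w_a+\sum_{t\le a}r_t+\sum_{t>a}\ell_t\le1\quad\text{for all }a, \tag{A1}
$$

$$
w_a+\sum_{t\le a}\ell_t+\sum_{t>a}r_t\le1\quad\text{for all }a. \tag{A2}
$$

*Proof.* A *constraint* on component $i$ is a pair $t\le t'$, imposing $h_{it}\ge0\ge h_{it'}$. The values $t=0$ and $t'=K+1$ mean that the corresponding inequality is absent. Choose one constraint for each component.

By linear programming duality, a vertex minimizes $E$ on the resulting polyhedron in $W$ exactly when three conditions hold. Each component free in slot $a$ has $t\le a<t'$. Each component of type L at wall $j$ has $t=j$. Each component of type R at wall $j$ has $t'=j$. The minimizer is then unique, because the multipliers are nonzero.

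Assume (A1). In $[0,1]$, lay down consecutive intervals of lengths $r_1,\dots,r_K$ from the left end. Lay down intervals of lengths $\ell_K,\dots,\ell_1$ from the right end. A uniform point selects $t'$ from the first family and $t$ from the second, with an absent inequality if it misses a family. By (A1), $t\le t'$ almost surely, and

$$
\Pr(t=j)=\ell_j,\qquad\Pr(t'=j)=r_j,\qquad\Pr(t\le a<t')\ge w_a.
$$

Draw the $P$ constraints independently. Each vertex is the minimizer with probability at least its weight, and these events are disjoint. This proves the claim under (A1). Replacing $E$ by $-E$ exchanges L and R, which proves it under (A2). ∎

### 2. A relaxed random polyhedron

We may assume $\alpha_\tau>0$. Put $F_a=\Pr(\xi_i<a)$ and

$$
\gamma=\frac{1+\tau}{1-\tau},\qquad A=\frac{m(\tau)}{1-\tau},\qquad B=\frac{m(-\tau)}{1-\tau}.
$$

Then $A=\min_a(\gamma F_a+1-F_{a+1})$ and $B=\min_a(F_a+\gamma(1-F_{a+1}))$, where $0\le a\le K$. It follows that $A\le1-F_1$, $B\le F_K$, $A\le\gamma B$ and $B\le\gamma A$. The function

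$$
\Psi(x)=\min\{1-A+\gamma x,\ 1-(B-x)/\gamma\}
$$

therefore maps $[0,B]$ increasingly onto $[1-A,1]$. Let $(x_*,y_*)$ be the point where its two lines meet. Set $x_a=\min(F_a,B)$ and $y_a=\max(F_{a+1},1-A)$. The definitions of $A$ and $B$ give

$$
x_a\le y_a\le\Psi(x_a). \tag{A3}
$$

Generate $\xi_i$ from a uniform variable $U_i$, with $\xi_i=a$ when $F_a<U_i<F_{a+1}$. Impose $h_{i,\xi_i}\ge0$ only if $U_i>1-A$, and impose $h_{i,\xi_i+1}\le0$ only if $U_i<B$. These walls exist because $A\le1-F_1$ and $B\le F_K$. Call the resulting polyhedron $\mathcal C$. If $\xi$ is realized, then $\mathcal C$ meets $\Omega$.

Fix $W$ and $E$ as above, with $d\le n$. Let $\mathcal V$ be the event that a vertex minimizes $E$ on $\mathcal C\cap W$. On this event, give component $i$ a nonnegative factor $\phi_0$, $\phi_L(U_i)$ or $\phi_R(U_i)$, according to its type. By the optimality conditions in Lemma 5, the average of $\mathbf 1_{\mathcal V}$ times the product of these factors is the total vertex weight for

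$$
w_a=\phi_0(y_a-x_a),\qquad r_t=\int_{x_{t-1}}^{x_t}\phi_R,\qquad \ell_t=\int_{y_{t-1}}^{y_t}\phi_L .
$$

This average is therefore at most one if either of the following holds for every $a$:

$$
\phi_0(y_a-x_a)+\int_0^{x_a}\phi_R+\int_{y_a}^1\phi_L\le1, \tag{A4}
$$

$$
\phi_0(y_a-x_a)+\int_{x_a}^{B}\phi_R+\int_{1-A}^{y_a}\phi_L\le1. \tag{A5}
$$

### 3. The reversal inequality

Let $Z_R(u)=\operatorname{sign}(x_*-u)$ and $Z_L(u)=\operatorname{sign}(u-y_*)$. On $\mathcal V$, let $Z$ be the sum of $Z_R(U_i)$ over components of type R and $Z_L(U_i)$ over components of type L.

Choose $\phi_0=1$, $\phi_R=\gamma^{Z_R}=\Psi'$ and $\phi_L=\gamma^{Z_L}=(\Psi^{-1})'$. The left side of (A5) is

$$
1+\big[y_a-\Psi(x_a)\big]+\big[\Psi^{-1}(y_a)-x_a\big],
$$

which is at most one by (A3). Hence $\langle\mathbf 1_{\mathcal V}\gamma^Z\rangle\le1$. Since $\ln\gamma\ge2\tau$, Hölder's inequality gives

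$$
\big\langle\mathbf 1_{\mathcal V}\,e^{\lambda\tau Z}\big\rangle\le1\qquad(0\le\lambda\le2). \tag{A6}
$$

### 4. The cavity inequality

Give a free component the score $Y=0$. Give the other two types the scores $Y=1+\tau Z_R(U_i)$ and $Y=1+\tau Z_L(U_i)$. The scores lie in $[0,2]$, and on $\mathcal V$ they sum to $d+\tau Z$.

The left side of (A4) averages over one uniform variable, with type R below $x_a$, type L above $y_a$, and free in between. Under this average the mean score is $M(x_a,y_a)$, where

$$
M(x,y)=\int_0^x(1+\tau Z_R)+\int_y^1(1+\tau Z_L).
$$

The function $M(x,\Psi(x))$ is constant. Indeed, its derivative is $(1+\tau)-\gamma(1-\tau)=0$ below $x_*$, and $(1-\tau)-(1+\tau)/\gamma=0$ above $x_*$. Adding the equations $\gamma x_*+1-y_*=A$ and $x_*+\gamma(1-y_*)=B$ identifies the constant:

$$
M(x_*,y_*)=(1+\tau)\,\frac{A+B}{1+\gamma}=\alpha_\tau .
$$

As $M$ decreases in $y$, (A3) gives $M(x_a,y_a)\ge\alpha_\tau$. By Hoeffding's lemma, the factors $\exp[-\lambda(Y-\alpha_\tau)-\lambda^2/2]$ satisfy (A4) for every $\lambda\ge0$. Consequently

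$$
\big\langle\mathbf 1_{\mathcal V}\,e^{-\lambda\tau Z}\big\rangle\le\exp\big[\lambda^2P/2-\lambda(\alpha_\tau P-d)\big]. \tag{A7}
$$

Take $\lambda=\alpha_\tau-d/P$. This lies in $[0,1]$, since $m(\pm\tau)\le1-\tau$. The Cauchy–Schwarz inequality applied to (A6) and (A7) yields

$$
\Pr(\mathcal V)\le\exp\big[-(\alpha_\tau P-d)^2/(4P)\big]. \tag{A8}
$$

### 5. Proof of Proposition 4

Add small generic constants to the $h_{it}$. Every realized word remains realized, and the walls remain ordered on $\Omega$. The arrangement becomes simple on the affine hull of every face of $\Omega$.

For a subspace $W$ on which it is simple, let $\mathcal E_W$ be the event $\emptyset\ne\mathcal C\cap W\subset\Omega$. On this event there are two possibilities.

If $E$ is bounded below on $\mathcal C\cap W$, its minimum is attained. At a minimizer, $\nabla E$ is spanned by the gradients of the walls through that point. The minimizer is thus a vertex, and $\mathcal V$ occurs. This includes the case $d=0$.

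Otherwise $\mathcal E_{W'}$ occurs for $W'=W\cap\{E=-T\}$ with $T$ large. One value of $T$ serves for all of the finitely many polyhedra $\mathcal C$. We also choose it so that $W'$ contains no point lying on $d$ walls. The arrangement is then simple on $W'$.

Induction on the dimension, together with (A8), gives

$$
\Pr(\mathcal E_W)\le(n+1)\exp\big[-(\alpha_\tau P-n)^2/(4P)\big].
$$

Finally, suppose $\mathcal C$ meets $\Omega$. Take a minimal face of $\Omega$ that it meets, with affine hull $W$. The convex set $\mathcal C\cap W$ meets this face and avoids its relative boundary, so it lies within the face. Thus $\mathcal E_W$ occurs. There are at most $2^k$ nonempty faces. ∎

## Appendix B: Proof of Theorem 1

**Quantizing the signal.** Fix $\tau\in(0,1)$ with $\alpha_\tau>\alpha$. For any $\zeta>0$ we can choose cut points $b_1<\dots<b_K$, none an atom, such that each resulting interval $J$ contains a point $a$ with $P_s(J\setminus\{a\})\le\zeta$. Let $\xi_i$ be the index of the interval containing $s_i^0$.

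This quantization lowers each of $m(\pm\tau)$ by at most $2\zeta$. For small $\zeta$, the value $\alpha'$ of $\alpha_\tau$ for the quantized law still exceeds $\alpha$.

Fix a small $\theta>0$. Choose $\Delta>0$ such that $s_i^0$ is within $\Delta$ of a cut with probability at most $\theta$. Outside an event of probability at most $e^{-2\theta^2P}$, at most $2\theta P$ components are that close. We work outside this event.

Let $\mathcal B$ be the open ball $\|\mathbf s-\mathbf s^0\|^2<\theta\Delta^2P$. Every $\mathbf s\in\mathcal B$ has at least $P'=\lceil(1-3\theta)P\rceil$ components in the same open interval as the corresponding component of $\mathbf s^0$.

**Smoothing the regularizer.** Suppose $q_s<\theta\Delta^2$, and take a minimizer $\hat{\mathbf s}$. The loss is constant on $\mathcal F=\hat{\mathbf s}+\ker\mathbf X$. Hence $\hat{\mathbf s}$ minimizes $R$ on $\mathcal F$, and all such minimizers lie in $\mathcal B$. Define

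$$
R_\eta(\mathbf s)=\min_{\mathbf s'}\Big[R(\mathbf s')+\frac{\|\mathbf s-\mathbf s'\|^2}{2\eta}\Big]+\eta\|\mathbf s\|^2 .
$$

This function is differentiable and strongly convex. It inherits separability or symmetry from $R$.

The first term, the Moreau envelope, increases to $R$ as $\eta\downarrow0$. On the compact set $\mathcal F\cap\partial\mathcal B$, the function $R$ exceeds $R(\hat{\mathbf s})$ by a positive margin. By compactness, $R_\eta>R_\eta(\hat{\mathbf s})$ on that set for all small $\eta$. By convexity, the minimizer $\mathbf s^\eta$ of $R_\eta$ on $\mathcal F$ then lies in $\mathcal B$. It satisfies

$$
\nabla R_\eta(\mathbf s^\eta)=\mathbf X^T\mathbf u\quad\text{for some }\mathbf u\in\mathbb R^N.
$$

**Separable regularizers.** Write $R_\eta=\sum_i\sigma_{i,\eta}$. Set

$$
h_{it}(\mathbf u)=\mathbf X_i\cdot\mathbf u-\sigma'_{i,\eta}(b_t),\qquad\Omega=\mathbb R^N.
$$

Each $\sigma'_{i,\eta}$ is strictly increasing. For all small $\eta$, some subword of $\xi$ of length $P'$ is therefore realized. For each fixed $\eta$, the arrangement is independent of $\mathbf s^0$.

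**Symmetric regularizers.** Apply strict monotonicity of $\nabla R_\eta$ to $\mathbf s^\eta$ and to the vector with components $i$ and $j$ exchanged. It shows that $s_i^\eta<s_j^\eta$ implies $\mathbf X_i\cdot\mathbf u<\mathbf X_j\cdot\mathbf u$.

There are thus numbers $e_1<\dots<e_K$ such that $\mathbf X_i\cdot\mathbf u-e_t$ has the sign of $s_i^\eta-b_t$ whenever the latter is nonzero. Rescale $(\mathbf u,\mathbf e)$ so that the gaps between the $e_t$ are at least one. A subword of length $P'$ is then realized for

$$
h_{it}(\mathbf u,\mathbf e)=\mathbf X_i\cdot\mathbf u-e_t,\qquad\Omega=\{e_{t+1}-e_t\ge1\text{ for all }t<K\}\subset\mathbb R^{N+K}.
$$

This arrangement does not depend on $R$, which is why $R$ may depend on the data.

**Conclusion.** For each fixed arrangement and large $P$, Proposition 4 bounds the probability that some subword of length $P'$ is realized by

$$
\binom P{P'}\,2^K(N+K+1)\exp\Big[-\frac{(\alpha'P'-N-K)^2}{4P'}\Big].
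$$

In the separable case, Fatou's lemma along $\eta=1/j$ gives the same bound for realization at all small $\eta$. Since $\alpha'>\alpha$, the bound is exponentially small in $P$ when $\theta$ is small enough. Choosing $c\le\theta\Delta^2$ sufficiently small completes the proof. ∎

## Appendix C: Proof of Theorem 2

**Fourier measurements on a block.** Consider $b$ consecutive components. Let $L_b$ be the length of the longest subsequence whose entries alternately satisfy $s_i^0\ne s_-$ and $s_i^0\ne s_+$.

For either starting condition, greedy selection finds a longest such subsequence. Its waiting times are independent geometric variables with alternating means $1/(1-p_-)$ and $1/(1-p_+)$. Hence $L_b/b\to H$ in probability.

Call a perturbation $\mathbf w$ *admissible* if $w_i\ge0$ wherever $s_i^0=s_-$, and $w_i\le0$ wherever $s_i^0=s_+$. Ignoring zeros, it changes sign at most $L_b-1$ times on the block.

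Place the components at angles $\omega_i=2\pi i/b$, and measure the $2J+1$ real Fourier modes of frequency at most $J$. Suppose $L_b\le2J+1$. A nonzero admissible $\mathbf w$ then has an even number of sign changes around the circle, at most $2J$.

Choose an angle $\vartheta_l$ strictly inside each sign change. The product $\pm\prod_l\sin((\omega-\vartheta_l)/2)$ is a trigonometric polynomial of degree at most $J$ that has the sign of $w_i$ wherever $w_i\ne0$. Its inner product with $\mathbf w$ is positive, so $\mathbf w$ is not in the kernel of these measurements.

**A stable Gaussian design.** Fix $H<\alpha'<\alpha$ and put $\beta=\alpha-\alpha'$. Choose $b$ and $J$ with $2J+1\le\alpha'b$ and $\Pr(L_b>2J+1)\le\beta/8$. Let $\Phi$ apply these Fourier measurements to each complete block of $b$ components. It has at most $\alpha'P$ rows.

Call a block good if $L_b\le2J+1$. Call all components outside good blocks bad. Except with exponentially small probability, at most $\beta P/4$ components are bad.

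The admissible perturbations of a good block form one of finitely many closed cones. Each meets the kernel only at zero. By compactness, every admissible $\mathbf w$ satisfies

$$
\|\mathbf w_{\rm good}\|\le C\|\Phi\mathbf w\|. \tag{C1}
$$

Let $\mathbf X=G_1\Phi+\eta G_2$ with $0<\eta\le1$. Here $G_1$ and $G_2$ have $N$ rows and independent centered Gaussian entries of variance $1/P$. Let $\Pi$ project onto the orthogonal complement of the range of $G_1$. This space has dimension at least $\beta P$.

The singular values of a standard Gaussian $a\times a'$ matrix, $a\ge a'$, lie within $\sqrt{a'}+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ [14]. So, except with exponentially small probability, $\|G_2\|\le C$, and both $G_1$ and the bad columns of $\Pi G_2$ have smallest singular value at least $c$. Since $\Pi\mathbf X=\eta\Pi G_2$,

$$
c\|\Phi\mathbf w\|\le\|\mathbf X\mathbf w\|+C\eta\|\mathbf w\|,\qquad
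c\|\mathbf w_{\rm bad}\|\le\eta^{-1}\|\mathbf X\mathbf w\|+C\|\mathbf w_{\rm good}\|.
$$

With (C1), these give $\|\mathbf w\|\le C'(\eta^{-1}\|\mathbf X\mathbf w\|+\eta\|\mathbf w\|)$, where $C'\ge1$ does not depend on $\eta$. Taking $\eta=1/(2C')$ yields $\|\mathbf w\|\le C''\|\mathbf X\mathbf w\|$. Normalizing the rows multiplies $\mathbf X$ by a factor bounded above and below.

For least squares over the interval, $\mathbf w=\hat{\mathbf s}-\mathbf s^0$ is admissible and $\|\mathbf X\mathbf w\|\le2\|\boldsymbol\epsilon\|$. This proves the error bound, and hence $\alpha_c\le H$.

**Matching the lower bound.** Assume (5). It then holds for every real $a$, since it is automatic at the endpoints and at points of zero mass. Reflecting the signal if necessary, assume $p_-\ge p_+$. Take $\tau=(p_--p_+)/(2-p_--p_+)$, so that

$$
1-\tau=\frac H{1-p_+},\qquad1+\tau=\frac H{1-p_-}.
$$

Condition (5) now gives $m(-\tau)\ge H$. Comparing the defining expressions term by term gives $m(\tau)\ge\frac{1-\tau}{1+\tau}m(-\tau)$. Therefore $\alpha_\tau\ge H$. Thus $\alpha_*\ge H$, using continuity of $m$ if $\tau=0$. Theorem 1 gives $H\le\alpha_*\le\alpha_c\le H$. ∎

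## Appendix D: Proof of Theorem 3

**White inputs.** By [15, Corollary 3.5 and Proposition 4.5], white inputs and $\ell_1$ minimization succeed with probability tending to one if, for some $\lambda\ge0$,

$$
\alpha>(1-p)(1+\lambda^2)+p\,\langle(|z|-\lambda)_+^2\rangle .
$$

The right side is at most $1+\lambda^2-2p\lambda\sqrt{2/\pi}$. Taking $\lambda=p\sqrt{2/\pi}$ gives $\alpha_c\le1-2p^2/\pi$. After a translation, this applies to any atom of any signal law.

For the converse, fix $\delta_0>\frac2\pi\,p^2/(1-2p)^2$ and suppose $\dim\ker\mathbf X\ge\delta_0P$. We show that recovery fails with probability bounded below in terms of $p$ and $\delta_0$ alone.

If $R$ recovers both $\mathbf s^0$ and $-\mathbf s^0$, then $R(\mathbf s)+R(-\mathbf s)$ recovers $\mathbf s^0$. It therefore suffices to treat even $\sigma_i$. We may assume that each is finite near zero, since otherwise recovery fails with probability at least $1-p$.

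**Balancing the kernel.** We use the rescaling of Barthe and Forster [16]. For a set $T$ of components, let $\mathcal N_T$ be the space of kernel vectors supported in $T$. Choose a minimal nonempty $T$ that maximizes $\dim\mathcal N_T/|T|$. Call this ratio $\delta$, so that $\delta\ge\delta_0$.

Let $\mathbf b_i$, $i\in T$, be the rows of a matrix whose columns form a basis of $\mathcal N_T$. For a nonempty proper subset $T'$ of $T$, the rank of its rows is $\delta|T|-\dim\mathcal N_{T\setminus T'}>\delta|T'|$. Consider

$$
\psi(\mathbf t)=\ln\det\sum_{i\in T}e^{t_i}\mathbf b_i\mathbf b_i^T-\delta\sum_{i\in T}t_i .
$$

Apply the Cauchy–Binet formula, keeping the basis chosen greedily in decreasing order of $t_i$. The strict rank inequalities give $\psi\ge c(\max t_i-\min t_i)-C$ for some $c>0$. Also, $\psi$ is unchanged when a constant is added to all $t_i$. It therefore has a minimizer.

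Put $d_i=e^{t_i/2}$ at a minimizer. Stationarity says that the orthogonal projection $\Pi$ onto $\{(d_iw_i)_{i\in T}:\mathbf w\in\mathcal N_T\}$ has every diagonal entry equal to $\delta$. In particular, $\sum_j\Pi_{ij}^2=\delta$ and $|\Pi_{ij}|\le\delta$.

**A descent direction.** Let $S=\{i\in T:s_i^0\ne0\}$. Put $\lambda_i=\sigma_i'(0+)/d_i$ for $i\in T$, and $c_i=\sigma_i'(|s_i^0|)/d_i\ge\lambda_i$ for $i\in S$. These derivatives exist almost surely on the event $R(\mathbf s^0)<\infty$, and recovery fails outside that event.

Condition on the magnitudes $|s_i^0|$. The signs $\chi_i$, $i\in S$, are independent and fair. Set $\chi_i=0$ on $T\setminus S$ and $\mathbf v=\Pi\boldsymbol\chi$. The derivative of $R$ along the kernel vector $(-v_i/d_i)$ is $-D$, where

$$
D=\sum_{i\in S}c_i\chi_iv_i-\sum_{i\in T\setminus S}\lambda_i|v_i|.
$$

Recovery fails whenever $D>0$.

For independent centered variables $V_j$ with total variance one, the Wasserstein distance from their sum to a standard Gaussian is at most $\sum_j\langle|V_j|^3\rangle$ [17]. Hence

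$$
\langle|v_i|\rangle\le\sqrt{2\delta/\pi}+\delta\le\kappa\delta,\qquad
\kappa=1+\sqrt{\frac2{\pi\delta_0}}<\frac{1-p}p .
$$

Also $\langle\chi_iv_i\rangle=\delta$ for $i\in S$.

Fix $p'\in(p,1)$ with $\kappa p'/(1-p')<1$. By Markov's inequality, the event $\sum_{T\setminus S}\lambda_i\le p'\sum_T\lambda_i$ has probability at least $1-p/p'$. On this event, with $\Gamma=\sum_Sc_i$, averages over the signs satisfy

$$
\langle D\rangle\ge\delta_0\Big(1-\frac{\kappa p'}{1-p'}\Big)\Gamma,\qquad\langle D^2\rangle^{1/2}\le2\Gamma .
$$

If $\Gamma>0$, the conditional probability $\Pr(D>0)\ge\langle D\rangle^2/\langle D^2\rangle$ is bounded below.

It remains to handle $\Gamma=0$. If some $\lambda_i>0$, then $\Gamma>0$ on the event just described. If all $\lambda_i=0$, that event is certain, and there are two cases.

- Some $\sigma_i$, $i\in T$, is not constant near zero. Then $\Gamma>0$ whenever $i\in S$, which has probability $1-p$.
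- All of them are constant near zero. Then $\Gamma=0$ almost surely makes $R$ locally constant along $\mathcal N_T$ at $\mathbf s^0$, so $\mathbf s^0$ is not the unique minimizer.

In every case the failure probability is bounded below independently of $P$. ∎
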